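# When Is Tensor Composition of Word Embeddings a MAP Estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The syntactic RAND-WALK model of Frandsen and Ge represents a phrase $(a,b)$ by $v_a+v_b+T(v_a,v_b,\cdot)$, on the grounds that this vector points approximately at the most probable discourse vector. We determine how far this justification can be taken, for $n$ words in dimension $d\to\infty$.

For standard Gaussian embeddings and a Gaussian tensor of fixed strength, we compute the limiting posterior mode in closed form whenever $\log n/\sqrt d$ converges. The rule gives the mode exactly when this limit reaches an explicit threshold. When $\log n=o(\sqrt d)$, as the original analysis requires, the limiting angle to the mode is at least $45^\circ$, and no retrained biaffine rule reduces it to zero. For suitably weak Gaussian tensors the angle tends to $90^\circ$. On the positive side, under the original boundedness assumptions and for any tensor independent of the embeddings, the rule gives the posterior *mean* up to scaling and a lower order error.

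## 1 Introduction

A generative model of text suggests a natural way to compose word embeddings: infer the latent vector that produced the words. In the RAND-WALK model (Arora et al., 2016) this is a unit *discourse vector* $c$. Frandsen and Ge (2019) added syntactic pairs, governed by a tensor $T$, and proved that three-word PMI then has an approximate Tucker decomposition. They also proposed the composition
$$r=v_a+v_b+T(v_a,v_b,\cdot).$$
Their Section 3.3 argues informally that $r/\|r\|$ approximates the maximum a posteriori (MAP) estimate of $c$. The likelihood is $e^{\langle r,c\rangle}$ divided by two partition functions, and both are nearly constant on most of the sphere.

In this paper we ask whether that argument can be strengthened to a theorem. The obstacle is that the mode is not a typical point of the sphere. If $c$ has constant correlation with $v_a$, then the word $a$ alone contributes $e^{\Theta(\sqrt d)}$ to a partition function whose typical size is $\Theta(n)$. The concentration lemma of Frandsen and Ge has error $O(\epsilon)$ under the assumption $d\ge\log^2n/\epsilon^2$. So the assumption that makes the lemma accurate also makes this single term dominate.

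We show that under a nondegeneracy condition the mode approximately solves a four-dimensional margin problem (Theorem 1). We solve this problem for standard Gaussian embeddings and a Gaussian tensor with $\|T(v_a,v_b,\cdot)\|\approx\eta\sqrt d$, where $\eta>0$ is fixed (Theorem 2). If $\log n/\sqrt d\to\lambda<\infty$, the composition $r$ asymptotically gives the mode if and only if
$$\lambda\ge\frac{1+\eta^2}{\sqrt{2+\eta^2}}.$$
At $\lambda=0$, the mode instead points along
$$\eta^2v_a+T(v_a,\,v_b-v_a,\,\cdot).$$
The term $v_b$ has disappeared, and a term quadratic in $v_a$ has appeared. Weakening the tensor makes it *more* dominant. A tensor of strength $\eta=d^{-100}$ turns the mode through asymptotically a right angle, compared with $T=0$ (Theorem 3).

The failure is not specific to Gaussian tensors. Take any tensor that is independent of the embeddings and satisfies the assumptions of Frandsen and Ge with $\epsilon\to0$, and let the word scales have a continuous distribution. Then, with probability at least $1/4-o(1)$, the proposed estimate has lower posterior density than all but a vanishing fraction of the sphere (Theorem 4).

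Finally, we ask what can be repaired. For the Gaussian instances with $\lambda=0$, we find the best correlation with the mode that a retrained biaffine rule can reach (Theorem 5). For the bounded tensors above, we show that $r/d$ approximates the posterior mean, so the rule has a valid justification of a different kind (Theorem 6). We also compute the mode for a fixed number of distinct words when there is no tensor (Theorem 7). The co-occurrence theorems of Frandsen and Ge are unaffected by our results.

### 1.1 Related work

**MAP estimates of the discourse.** Arora et al. (2016, Lemma 3.1) show that the normalized sum of word vectors is the MAP estimate in a simplified model, where the partition function is assumed to be exactly constant. Arora, Liang and Ma (2017) derive the SIF weighting by a related argument. Karipbayeva et al. (2020) object that the SIF derivation linearizes at the origin and then optimizes over the unit sphere. Ethayarajh (2018) observes that word vector length confounds the sentence likelihood, and changes the model in response. These are the closest earlier criticisms that we know of. To our knowledge, the mode under the true partition functions has not been determined before.

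**Posterior means.** Arora et al. (2018) use a Gaussian discourse prior and assume a Gaussian form for the partition function. Their posterior is then Gaussian, with a mean that is linear in the word vectors. Theorem 6 is a counterpart for the spherical, syntactic model.

**Likelihood and margins.** It is well known that logistic and softmax likelihoods select maximum margin directions at large scale (Rosset et al., 2003; Soudry et al., 2018). Theorem 1 uses this idea. In our setting the $n-2$ unobserved words collapse into an offset of $\log n$, which makes the margin problem explicitly solvable.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\cos(x,y)$ for cosine similarity, taken to be $0$ if either vector vanishes. A tensor $T\in\mathbb R^{d\times d\times d}$ is identified with its trilinear form, so $T(x,y,\cdot)$ is a vector and $T(x,\cdot,\cdot)$ is a matrix.

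All limits are as $d\to\infty$. We assume throughout that $n\ge C_0d$ for a large absolute constant $C_0$, and put $L=\log n$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**The model.** The $n$ embeddings $v_w=s_wg_w$ are i.i.d. Here $g_w\sim N(0,I_d)$, and the independent *scale* $s_w$ has a fixed distribution on $[0,\kappa]$. We always assume that $T$ is independent of the embeddings. It may be deterministic.

The discourse vector $c$ is uniform on the unit sphere. It emits a root word $a$ with probability $e^{\langle v_a,c\rangle}/Z_c$, and then a word $b$ with probability $e^{\langle v_b,Mc\rangle}/Z_{c,a}$, where
$$M=I+T(v_a,\cdot,\cdot),\qquad Z_c=\sum_we^{\langle v_w,c\rangle},\qquad Z_{c,a}=\sum_we^{\langle v_w,Mc\rangle}.$$
Fix distinct words $a,b$, and set
$$t=T(v_a,v_b,\cdot),\qquad t'=T(v_a,v_a,\cdot),\qquad r=v_a+v_b+t.$$
The posterior density of $c$ is proportional to the likelihood
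$$P(c)=\frac{e^{\langle r,c\rangle}}{Z_cZ_{c,a}}.$$
A *mode* $\hat c$ is a maximizer of $P$ on the unit sphere. Our statements hold for all modes simultaneously. Probabilities are over the embeddings and $T$.

**Bounded tensors.** Following Frandsen and Ge, $T$ is *$(K,\epsilon)$-bounded* if for all words $a,b$, possibly equal,
$$\|M\|^2\le Kd\epsilon^2/L^2,\qquad\|M\|_F^2\le Kd,\qquad\|t\|^2\le Kd.$$

**Definition 1.** In the *bounded regime*, $K$ is constant, $\epsilon\to0$, $d\ge L^2/\epsilon^2$, and $T$ is $(K,\epsilon)$-bounded w.h.p.

These are the assumptions of their proofs, with the error parameter tending to zero. They imply $L=o(\sqrt d)$ and, w.h.p., $\|r\|=O(\sqrt d)$. We use the following weak form of their concentration lemma.

**Lemma 1** (Frandsen and Ge, 2019, Lemma 1 and its proof). *In the bounded regime, w.h.p. there are numbers $Z,Z_a=\Theta(n)$ such that $Z_c=(1\pm o(1))Z$ and $Z_{c,a}=(1\pm o(1))Z_a$ for a $1-o(1)$ fraction of unit vectors $c$.*

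**Gaussian instances.** Our examples come from the following family.

**Definition 2.** In the *Gaussian instance of strength $\eta>0$*, all scales equal $1$ and the entries of $T$ are i.i.d. $N(0,\eta^2/d^2)$.

**Lemma 2.** *In a Gaussian instance with $\eta=O(1)$, w.h.p. $\|M\|\le1+3\eta$, and the four vectors*
$$v_a/\sqrt d,\qquad v_b/\sqrt d,\qquad t/(\eta\sqrt d),\qquad t'/(\eta\sqrt d)$$
*have Gram matrix $I_4+o(1)$. If $L=o(\sqrt d)$, the instance lies in the bounded regime with $\epsilon=L/\sqrt d$.*

## 3 The posterior mode

In this section we locate the mode and compare it with $r$. All proofs are in the appendix.

### 3.1 Inference by margins

We separate the observed words from the *background*
$$B(x)=\sum_{w\ne a,b}e^{\langle v_w,x\rangle}.$$
Define
$$p_1=v_a,\qquad p_2=v_a-v_b,\qquad p_3=v_b+t,\qquad p_4=v_b-v_a+t-t'.$$
Dividing each partition function by the weight of the word actually emitted gives the exact identity
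$$\frac1{P(c)}=(1+X)(1+Y),\qquad
\begin{aligned}X&=B(c)\,e^{-\langle p_1,c\rangle}+e^{-\langle p_2,c\rangle},\\ Y&=B(Mc)\,e^{-\langle p_3,c\rangle}+e^{-\langle p_4,c\rangle}.\end{aligned}\tag{1}$$

The background need not be uniformly concentrated. To locate a maximizer, however, it suffices to bound it from below everywhere and from above at one test point. Let $\Delta=2\kappa\sqrt L\max(1,\|M\|)$.

**Lemma 3** (Background).

1. *With probability $1-e^{-\Omega(n)}$, we have $B(x)\ge n/4$ for all $x\in\mathbb R^d$.*
2. *If the unit vector $c$ is a function of $(T,v_a,v_b)$, then $B(c),B(Mc)\le ne^{\Delta}$ with probability at least $1-2/n$.*

Each observed word has to beat both the background and the other observed word. The four corresponding margins are
$$m_1=\langle p_1,c\rangle-L,\qquad m_2=\langle p_2,c\rangle,\qquad m_3=\langle p_3,c\rangle-L,\qquad m_4=\langle p_4,c\rangle.$$
Put $H_1=\min(m_1,m_2)$, $H_2=\min(m_3,m_4)$ and
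$$H(c)=\min(H_1,\;H_2,\;H_1+H_2).$$
Let $\gamma$ be the distance from the origin to the convex hull of $p_1,\dots,p_4$.

**Theorem 1.** *With probability $1-O(1/n)$ the following holds. If $\gamma>0$, then $H$ has a unique maximizer $c^*$ on the unit ball, $\|c^*\|=1$, and*
$$\langle\hat c,c^*\rangle\ge1-\frac{2\Delta+5}{\gamma}.$$

In the bounded regime, the error is $O(\epsilon/\sqrt{\log n})$ whenever $\gamma=\Omega(\sqrt d)$.

### 3.2 The mode for Gaussian tensors

Write $q=1+\eta^2$, and define $\lambda_1>\lambda_2>\lambda_3$ by
$$\lambda_1=\frac{q}{\sqrt{1+q}},\qquad\lambda_2=\sqrt{\frac q{1+q}},\qquad\lambda_3=\frac1{\sqrt{2+4\eta^2+\eta^4}}.$$
Our main result describes the mode in each of the four resulting ranges.

**Theorem 2.** *Consider the Gaussian instance of fixed strength $\eta>0$, and let $L/\sqrt d\to\lambda\in[0,\infty)$. Then w.h.p.*
$$\Big\|\hat c-\frac{y_1v_a+y_2v_b+y_3t-y_4t'}{\sqrt d}\Big\|=o(1),$$
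*with the following coefficients.*

| Phase | Range | $(y_1,y_2,y_3,y_4)$ |
|---|---|---|
| I | $\lambda\ge\lambda_1$ | $(1,1,1,0)/\sqrt{1+q}$ |
| II | $\lambda_2\le\lambda\le\lambda_1$ | $\big(\sqrt{1-\lambda^2/q},\ \lambda/q,\ \lambda/q,\ 0\big)$ |
| III | $\lambda_3\le\lambda\le\lambda_2$ | $\big(\lambda+\mu,\ (\lambda+\mu)/q,\ (\lambda+\mu)/q,\ \mu/\eta^2\big)$ |
| IV | $\lambda\le\lambda_3$ | $\big(\lambda+\mu,\ \lambda,\ \mu/\eta^2,\ \mu/\eta^2\big)$ |

*In phases III and IV, $\mu$ is the nonnegative solution of $y_1^2+y_2^2+\eta^2(y_3^2+y_4^2)=1$. In particular, $\cos(\hat c,r)\to1$ in probability if and only if $\lambda\ge\lambda_1$.*

For these instances the MAP interpretation therefore needs a vocabulary of size $e^{\Omega(\sqrt d)}$. The bounded regime is at the opposite end of the table.

**Corollary 1.** *In the Gaussian instance of fixed strength $\eta>0$ with $L=o(\sqrt d)$, w.h.p.*
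$$\cos\big(\hat c,\ \eta^2v_a+t-t'\big)=1-o(1),\qquad\cos(\hat c,r)=\frac{2\eta}{2+\eta^2}+o(1)\le\frac1{\sqrt2}+o(1).$$

One might expect the rule to recover once the tensor is negligible. The next theorem shows that even tensors far smaller than any inverse polynomial can move the mode.

**Theorem 3.** *Consider Gaussian instances with $L=o(\sqrt d)$, $\eta\to0$ and $\log(1/\eta)=o(\sqrt d)$. Then w.h.p. $\cos(\hat c,t-t')=1-o(1)$ and $\cos(\hat c,r)=o(1)$.*

The reason is that a vanishing component of $c$ along $v_a+v_b$ already suppresses the background. After that, the likelihood is improved mainly by making $a$ win the first draw and $b$ the second. Only the tensor distinguishes the two draws.

A right angle is the worst possible outcome whenever $\Delta=o(\|r\|)$. Indeed, by Lemma 3, w.h.p. $P(\hat c)\le16e^{\langle r,\hat c\rangle}/n^2$, while a unit vector orthogonal to $v_a,v_b,t,t'$ has likelihood at least $(2ne^\Delta)^{-2}$. Hence $\langle r,\hat c\rangle\ge-2\Delta-\log64$.

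### 3.3 Arbitrary bounded tensors

Unequal scales are how the model produces unequal word frequencies. Once they are present, no bounded tensor avoids the problem.

**Theorem 4.** *In the bounded regime, with probability at least $\frac12\Pr[s_a<s_b]-o(1)$, we have $r\neq0$ and*
$$P(r/\|r\|)\le n^{-\omega(1)},$$
*while $P(c)\ge n^{-3}$ for a $1-o(1)$ fraction of unit vectors $c$.*

If the scale distribution has no atoms, this probability is at least $1/4-o(1)$.

## 4 Consequences for composition

### 4.1 Retraining the rule

In their experiments, Frandsen and Ge tune scalar weights on the terms of $r$. We allow much more. A *biaffine rule* is a map
$$f=f_0+Wv_a+W'v_b+S(v_a,v_b,\cdot),$$
where the vector $f_0$, the matrices $W,W'$ and the tensor $S$ may depend on $T$, but not on the embeddings.

**Theorem 5.** *In the Gaussian instance of fixed strength $\eta>0$ with $L=o(\sqrt d)$, every biaffine rule satisfies, w.h.p.,*
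$$\cos(f,\hat c)\le\sqrt{\frac{1+\eta^2}{2+\eta^2}}+o(1).$$
*The rule $f=\eta^2v_a+T(v_a,v_b,\cdot)$ attains this bound.*

### 4.2 The posterior mean

Concentration on most of the sphere does not control a maximum. Together with Lemma 3, it does control an integral.

**Theorem 6.** *In the bounded regime, w.h.p. the posterior mean satisfies*
$$\big\|\,\mathbb E[c\mid a,b]-r/d\,\big\|=o(1/\sqrt d).$$

Thus when $\|r\|=\Omega(\sqrt d)$, the vector $r/\|r\|$ maximizes the expected cosine with the true discourse, up to a factor $1-o(1)$. The mode achieves only a fraction $\cos(\hat c,r)+o(1)$ of this optimum. In the setting of Theorem 3, that fraction tends to zero. Under cosine similarity, the rule of Frandsen and Ge is then better than the estimate it was meant to approximate.

### 4.3 Additive composition

Now let one discourse vector emit $k$ distinct words independently, with no tensor. Call their embeddings $v_1,\dots,v_k$, so that $P(c)=\prod_i(e^{\langle v_i,c\rangle}/Z_c)$. Fix $k$, and condition on fixed positive scales $s_1,\dots,s_k$. For $\theta\ge\min_is_i^2$, define
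$$\omega_i=\min\Big(1,\frac{\theta}{s_i^2}\Big),\qquad N=\Big(\sum_i\omega_i^2s_i^2\Big)^{1/2},\qquad\psi(\theta)=\frac\theta N.$$
Since $\psi^{-2}=\sum_i\min(s_i^2/\theta^2,\,s_i^{-2})$, the function $\psi$ increases continuously and strictly from $\lambda_0=(\sum_is_i^{-2})^{-1/2}$ to infinity.

**Theorem 7.** *In this setting, let $L/\sqrt d\to\lambda\in[0,\infty)$, and choose $\theta$ with $\psi(\theta)=\max(\lambda,\lambda_0)$. Then w.h.p.*
$$\cos\Big(\hat c,\ \sum_i\omega_iv_i\Big)=1-o(1).$$

For $\lambda\le\lambda_0$ the weights are proportional to $s_i^{-2}$. Longer vectors belong to more frequent words in this model, so the mode downweights frequent words without the smoothing term used for SIF. For $k=2$ and equal scales, the mode points along $v_a+v_b$. Comparing this with Theorem 3 gives the right angle between $\eta=0$ and $\eta=d^{-100}$.

**Scope.** Our results are asymptotic and concern the uniform prior on the sphere. We make no empirical claim about trained embeddings. The vector $t'$ appears because the model allows the root word to be drawn again in the second position, and Theorems 1, 2, 3 and 5 use this feature. The upper bound in Theorem 4 uses only the first draw.

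## A Omitted proofs for Section 3

### A.1 Reduction to margins

**Proof of Lemma 3.** The sets $\{v:\langle v,x\rangle\ge0\}$ form a class of VC dimension at most $d+1$, and each has probability at least $1/2$. By the theorem of Vapnik and Chervonenkis (1971), if $C_0$ is large enough, then with probability $1-e^{-\Omega(n)}$ all their empirical frequencies among the background words are within $1/6$ of their probabilities. Hence, for every $x$, at least $(n-2)/3\ge n/4$ terms of $B(x)$ are at least $1$.

For the second part, condition on $(T,v_a,v_b)$ and let $x\in\{c,Mc\}$. The Gaussian tail bound gives
$$\Pr\big[\langle v_w,x\rangle>2\kappa\|x\|\sqrt L\big]\le n^{-2}$$
for each background word $w$. Take a union bound over $w$ and $x$. ∎

The same proof applies when any fixed number of observed words is left out of $B$.

**Proof of Theorem 1.** The function $H$ is the minimum of eight affine functions: the four $m_i$, and the four sums $m_i+m_j$ with $i\le2<j$. Its supergradients at a point are the convex combinations of the gradients of the pieces active there.

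Let $z$ be the unit vector pointing at the point of $\operatorname{conv}\{p_i\}$ nearest to the origin. Then $\langle p_i,z\rangle\ge\gamma$ for all $i$, so every supergradient has norm at least $\gamma$.

Let $c^*$ maximize $H$ on the ball. Some supergradient at $c^*$ lies in the normal cone of the ball. It is nonzero, so $\|c^*\|=1$ and it equals $\nu c^*$ with $\nu\ge\gamma$. By concavity,
$$H(c)\le H(c^*)-\gamma\big(1-\langle c,c^*\rangle\big)\qquad\text{for }\|c\|\le1.\tag{2}$$
In particular $c^*$ is unique, and it is a function of $(T,v_a,v_b)$.

By (1), a mode minimizes $R=X+Y+XY$ on the sphere. The first part of Lemma 3 gives $X\ge e^{-H_1}/4$ and $Y\ge e^{-H_2}/4$ everywhere, so $R\ge e^{-H}/16$. At $c^*$, the second part gives $X\le2e^{\Delta-H_1}$ and $Y\le2e^{\Delta-H_2}$. Therefore
$$\tfrac1{16}e^{-H(\hat c)}\le R(\hat c)\le R(c^*)\le8e^{2\Delta-H(c^*)}.$$
It follows that $H(c^*)-H(\hat c)\le2\Delta+\log128\le2\Delta+5$. Now apply (2). ∎

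### A.2 Solving the margin problem

**Proof of Theorem 2.** Consider first the *ideal problem*, in which $v_a,v_b,t,t'$ are orthogonal with lengths $1,1,\eta,\eta$, and $L=\lambda$. Call its objective $H_\infty$. The $p_i$ are linearly independent, so their convex hull has distance $\gamma_\infty>0$ from the origin.

At $c=y_1v_a+y_2v_b+y_3t-y_4t'$, the margins are
$$m=\big(y_1-\lambda,\ \ y_1-y_2,\ \ y_2+\eta^2y_3-\lambda,\ \ y_2-y_1+\eta^2(y_3+y_4)\big).$$
A unit vector maximizes $H_\infty$ on the ball if it is a nonnegative combination of gradients of active pieces. Each row of the table defines a unit vector, and we exhibit such a combination for each.

*Phase I.* Here $m_1\le0=m_2$ and $m_3=\lambda_1-\lambda\le0\le m_4$. So the piece $m_1+m_3$ is active, and
$$c=(p_1+p_3)/\sqrt{1+q}.$$

*Phase II.* The range of $\lambda$ is equivalent to $\lambda/q\le y_1\le\lambda$. The margins are $(y_1-\lambda,\ y_1-\lambda/q,\ 0,\ \lambda-y_1)$. So the pieces $m_1$ and $m_1+m_3$ are active, and
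$$c=\Big(y_1-\frac\lambda q\Big)p_1+\frac\lambda q\,(p_1+p_3).$$

*Phase III.* The squared norm of $c$ increases with $\mu\geq0$. It equals $\lambda^2/\lambda_2^2\le1$ at $\mu=0$, and $\lambda^2/\lambda_3^2\ge1$ at $\mu=\eta^2\lambda$. Hence $\mu$ exists and $0\le\mu\le\eta^2\lambda$. With $h=(\lambda+\mu)/q$, the upper bound is equivalent to $\eta^2h\ge\mu$. The margins are $(\mu,\eta^2h,\mu,\mu)$. So the pieces $m_1,m_3,m_4$ are active, and
$$c=\Big(\lambda+\mu+\frac\mu{\eta^2}\Big)p_1+\Big(h-\frac\mu{\eta^2}\Big)p_3+\frac\mu{\eta^2}\,p_4.$$

*Phase IV.* The squared norm again increases with $\mu$, and equals $\lambda^2/\lambda_3^2\le1$ at $\mu=\eta^2\lambda$. Hence $\mu$ exists, $\mu\ge\eta^2\lambda$ and $\mu>0$. All four margins equal $\mu$, and
$$c=(2\lambda+\mu)\,p_1+\Big(\frac\mu{\eta^2}-\lambda\Big)p_2+\frac\mu{\eta^2}\,p_4.$$

This identifies the maximizer $c_\infty$ of the ideal problem.

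We now return to the Gaussian instance. By Lemma 2 and Gram–Schmidt, w.h.p. the four normalized vectors are within $o(1)$ of an orthonormal frame. Build the ideal problem on that frame. Then $H/\sqrt d=H_\infty+o(1)$ uniformly on the ball, and $\gamma/\sqrt d=\gamma_\infty+o(1)$.

Consequently $H_\infty(c^*)\ge H_\infty(c_\infty)-o(1)$, and (2) applied to $H_\infty$ gives $\|c^*-c_\infty\|=o(1)$. Since $\Delta=O(\sqrt L)=o(\sqrt d)$, Theorem 1 gives $\|\hat c-c^*\|=o(1)$.

Finally, $r/\|r\|$ has the limiting coefficients of phase I, for which $y_1=y_2$. Whenever $\lambda<\lambda_1$, the table has $y_1>y_2$. This proves the last assertion. ∎

**Proof of Corollary 1.** At $\lambda=0$, phase IV gives $y\propto(\eta^2,0,1,1)$. By Lemma 2, up to factors $1+o(1)$,
$$\|\eta^2v_a+t-t'\|^2=\eta^2(2+\eta^2)d,\qquad\|r\|^2=(2+\eta^2)d,\qquad\langle\eta^2v_a+t-t',r\rangle=2\eta^2d.$$
This gives the cosine. The final inequality is $2+\eta^2\ge2\sqrt2\,\eta$. ∎

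### A.3 Weak tensors and unequal scales

**Proof of Theorem 3.** Theorem 1 is too coarse here, since $\gamma$ may tend to zero, so we use (1) directly.

Let $u=t-t'=p_2+p_4$. By Lemma 2, $\|u\|=(1+o(1))\eta\sqrt{2d}$. Drop the background terms in (1) and use $(1+x)(1+y)\ge(1+\sqrt{xy})^2$. For every unit vector $c$, this gives
$$1/P(c)\ge\big(1+e^{-\langle u,c\rangle/2}\big)^2.\tag{3}$$

Fix $\rho\in(0,1/2)$ and let $m=(1-\rho)\|u\|/2$, so that $m=o(\sqrt d)$. Consider the equations
$$\langle v_a,c\rangle=\rho\sqrt d+m,\qquad\langle v_b,c\rangle=\rho\sqrt d,\qquad\langle t,c\rangle=m,\qquad\langle t',c\rangle=-m.$$
By Lemma 2, their minimum norm solution has squared norm $2\rho^2+(1-\rho)^2+o(1)<1$. Add a vector orthogonal to $v_a,v_b,t,t'$ to obtain a unit solution $c_0$ that depends only on $(T,v_a,v_b)$. Then
$$\langle p_1,c_0\rangle=\langle p_3,c_0\rangle=\rho\sqrt d+m,\qquad\langle p_2,c_0\rangle=\langle p_4,c_0\rangle=m.$$

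Put $\zeta=e^{L+\Delta-\rho\sqrt d}$. By Lemma 3, at $c_0$ we have $X,Y\le(1+\zeta)e^{-m}\le e^{\zeta-m}$. Since $P(\hat c)\ge P(c_0)$, inequality (3) implies
$$\langle u,\hat c\rangle\ge2m-2\zeta=(1-\rho)\|u\|-2\zeta.$$
Each of $L$, $\Delta$ and $\log(1/\eta)$ is $o(\sqrt d)$, so $\zeta=o(\|u\|)$. As $\rho$ is arbitrary, $\cos(\hat c,u)\to1$ in probability. Lemma 2 gives $\cos(u,r)\to0$, which completes the proof. ∎

**Proof of Theorem 4.** Since $Z_c\ge e^{\langle v_b,c\rangle}$ and the second draw has probability at most $1$, we have $P(c)\le e^{-\langle v_b-v_a,c\rangle}$. Moreover,
$$\langle v_b-v_a,r\rangle=\|v_b\|^2-\|v_a\|^2+T(v_a,v_b,v_b-v_a).$$
Negating both $v_a$ and $v_b$ preserves their joint law with $T$, preserves their norms, and negates the last term. So, given the two norms, that term is nonnegative with probability at least $1/2$.

Let $\xi=(L/\sqrt d)^{1/2}$, so that $d^{-1/4}\le\xi=o(1)$. By Chebyshev's inequality, $\|v_w\|^2=s_w^2d+o(\xi d)$ w.h.p. for $w\in\{a,b\}$. Hence $\|v_b\|^2-\|v_a\|^2\ge\xi d$ with probability at least $\Pr[s_a<s_b]-o(1)$.

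Also $\|r\|=O(\sqrt d)$ w.h.p. With the stated probability, therefore, $r\ne0$ and
$$P(r/\|r\|)\le e^{-\Omega(\xi\sqrt d)}=n^{-\Omega(1/\xi)}.$$

For uniform $c$ we have $\mathbb E_c\langle r,c\rangle^2=\|r\|^2/d=O(1)$, so $\langle r,c\rangle\ge-L/2$ on a $1-o(1)$ fraction of the sphere. With Lemma 1, this gives $P(c)=\Omega(n^{-5/2})$ on a $1-o(1)$ fraction. ∎

## B Omitted proofs for Section 4

### B.1 Biaffine rules

The main step is that a biaffine rule cannot correlate with the quadratic term $t'$, even though it may depend on $T$.

**Lemma 4.** *In a Gaussian instance, every biaffine rule satisfies $\cos(f,t')=o(1)$ w.h.p.*

**Proof.** By rescaling, assume $\eta=1$. For $x\in\mathbb R^d$, write $\tilde x=(1,x)$ and $\phi(x)=T(x,x,\cdot)$. Define the positive semidefinite matrix
$$Q=\mathbb E_{x\sim N(0,I)}\big[(\phi(x)\otimes\tilde x)(\phi(x)\otimes\tilde x)^\top\big].$$
We first show that $\|Q\|\le d^{0.9}$ w.h.p. For independent standard Gaussian vectors $x,y,z$,
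$$\mathbb E_T\operatorname{tr}Q^3=\mathbb E_{x,y,z}\big[\langle\tilde x,\tilde y\rangle\langle\tilde y,\tilde z\rangle\langle\tilde z,\tilde x\rangle\,J\big],$$
where
$$J=\sum_{i,j,l}\mathbb E_T\big[\phi_i(x)\phi_i(y)\,\phi_j(y)\phi_j(z)\,\phi_l(z)\phi_l(x)\big].$$
Given $x,y,z$, the triples $(\phi_i(x),\phi_i(y),\phi_i(z))$ are i.i.d. centered Gaussian vectors, with covariances $\rho_{xy}=\langle x,y\rangle^2/d^2$ and so on. The terms of $J$ are nonnegative and fall into three groups.

- Distinct indices contribute at most $d^3\rho_{xy}\rho_{yz}\rho_{zx}$.
- Indices with $i=j\ne l$ contribute at most $d^2(\rho_{yy}\rho_{zx}+2\rho_{xy}\rho_{yz})\rho_{zx}$. The other two such cases are symmetric.
- Equal indices contribute at most $15d\,\rho_{xx}\rho_{yy}\rho_{zz}$.

In every fixed moment norm, $\rho_{xy}=O(1/d)$, $\rho_{xx}=O(1)$ and $\langle\tilde x,\tilde y\rangle=O(\sqrt d)$. Hölder's inequality gives $\mathbb E\operatorname{tr}Q^3=O(d^{5/2})$. By Markov's inequality, $\|Q\|\le d^{0.9}$ w.h.p. Fix such a $T$.

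Write $f=\sum_{j=0}^d\tilde v_b(j)\,F_j\tilde v_a$ with matrices $F_j\in\mathbb R^{d\times(d+1)}$. The zero rule is trivial, so normalize $\sum_j\|F_j\|_F^2=1$. The vectors $\tilde v_a,\tilde v_b$ are independent with identity second moment matrices, and $t'=\phi(v_a)$. Hence
$$\mathbb E\|f\|^2=1,\qquad\mathbb E\langle f,t'\rangle^2=\sum_j\mathbb E\langle F_j\tilde v_a,\phi(v_a)\rangle^2\le\|Q\|.$$
So $\langle f,t'\rangle^2\le d^{0.93}$ w.h.p.

By Carbery and Wright (2001), a nonnegative polynomial of degree at most $4$ in standard Gaussian variables, with mean $1$, is at most $\delta$ with probability $O(\delta^{1/4})$. Hence $\|f\|^2\ge d^{-0.03}$ w.h.p. Lemma 2 gives $\|t'\|^2\ge d/2$ w.h.p., and so $\cos^2(f,t')\le2d^{-0.04}$. ∎

**Proof of Theorem 5.** By Corollary 1, Lemma 4 and Lemma 2, w.h.p.
$$\cos(f,\hat c)=\cos(f,\eta^2v_a+t)\,\frac{\|\eta^2v_a+t\|}{\|\eta^2v_a+t-t'\|}+o(1).$$
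The ratio of norms tends to $\sqrt{(1+\eta^2)/(2+\eta^2)}$. The cosine on the right is at most $1$, with equality for the stated rule. ∎

### B.2 The posterior mean

**Proof of Theorem 6.** Fix embeddings and a tensor for which Lemma 1 and the first part of Lemma 3 hold, and $\|r\|=O(\sqrt d)$. Expectations below are over uniform $c$.

Let $h(c)=ZZ_a/(Z_cZ_{c,a})$. The posterior mean is
$$\frac{\mathbb E[c\,e^{\langle r,c\rangle}h(c)]}{\mathbb E[e^{\langle r,c\rangle}h(c)]}.$$

We first evaluate both expectations with $h$ replaced by $1$. The moments of the uniform distribution on the sphere give
$$\Phi:=\mathbb E\,e^{\langle r,c\rangle}=\sum_{j\ge0}\beta_j,\qquad\beta_j=\frac{\|r\|^{2j}}{2^jj!\,d(d+2)\cdots(d+2j-2)}\le\frac1{j!}\Big(\frac{\|r\|^2}{2d}\Big)^j.$$
Thus $\Phi\ge1$ and $\sum_jj\beta_j=O(1)$. Differentiating in $r$,
$$\mathbb E[c\,e^{\langle r,c\rangle}]=r\sum_j\frac{\beta_j}{d+2j}=\frac rd\big(\Phi+O(1/d)\big).$$

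Now let $D=e^{\langle r,c\rangle}(h-1)$. Lemma 3 gives $h=O(1)$ everywhere, and Lemma 1 gives $h=1\pm o(1)$ on a $1-o(1)$ fraction of the sphere. Hence $\mathbb E(h-1)^4=o(1)$. The series bound applied to $4r$ gives $\mathbb E\,e^{4\langle r,c\rangle}=O(1)$. By Cauchy–Schwarz, $\mathbb ED^2=o(1)$.

It follows that $\mathbb ED=o(1)$. For every unit vector $x$, we also have
$$|\mathbb E[\langle x,c\rangle D]|\le(\mathbb ED^2/d)^{1/2},$$
so $\|\mathbb E[cD]\|=o(1/\sqrt d)$. The numerator is therefore $\Phi r/d$ up to an error of norm $o(1/\sqrt d)$, and the denominator is $\Phi+o(1)$. ∎

### B.3 Additive composition

**Proof of Theorem 7.** Let $c^*$ be the normalization of $\sum_i\omega_iv_i$, and put $x_i(c)=\langle v_i,c\rangle/\sqrt d$. W.h.p. the vectors $v_i/\sqrt d$ have Gram matrix $\operatorname{diag}(s_i^2)+o(1)$. Hence
$$x_i(c^*)=\frac{\min(s_i^2,\theta)}N+o(1),\qquad\sum_i\omega_ix_i(c)=(N+o(1))\langle c,c^*\rangle.\tag{4}$$
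We use Lemma 3 with $M=I$ and the $k$ observed words left out of $B$. Note that $\Delta=o(\sqrt d)$.

*Case $\lambda\ge\lambda_0$.* Uniformly in $c$, the quantity $(\log Z_c)/\sqrt d$ is at least $\lambda-o(1)$ and at least each $x_i(c)$. So it is at least $\omega_i\lambda+(1-\omega_i)x_i(c)-o(1)$ for each $i$. Summing over $i$,
$$\frac{\log P(c)}{\sqrt d}\le\sum_i\omega_i\big(x_i(c)-\lambda\big)+o(1).\tag{5}$$
In this case $\theta/N=\lambda$. By (4), $x_i(c^*)\le\lambda+o(1)$ for all $i$, and $x_i(c^*)=\lambda+o(1)$ whenever $\omega_i<1$. Lemma 3 then gives $(\log Z_{c^*})/\sqrt d=\lambda+o(1)$, so (5) is tight up to $o(1)$ at $c^*$.

Now $P(\hat c)\ge P(c^*)$, together with (4) and (5), yields $\langle\hat c,c^*\rangle\ge1-o(1)$.

*Case $\lambda<\lambda_0$.* Let $c_0$ be the unit vector in the span of the $v_i$ at which all $x_i$ are equal and positive. The Gram matrix estimate gives $\|c_0-c^*\|=o(1)$ and $x_i(c_0)=\lambda_0+o(1)$. Writing $\bar x$ for the average of the $x_i$, we have
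$$P(c)^{-1/k}=B(c)\,e^{-\sqrt d\,\bar x(c)}+\sum_ie^{\sqrt d\,(x_i(c)-\bar x(c))}.$$
The sum is always at least $k$, and it equals $k$ at $c_0$. So the first term is no larger at $\hat c$ than at $c_0$. By Lemma 3, this gives $\bar x(\hat c)\ge\lambda_0-o(1)$.

Since $\lambda<\lambda_0$, the first term is $o(1)$ at $c_0$. Hence the sum is at most $k+o(1)$ at $\hat c$. Each difference $x_i(\hat c)-\bar x(\hat c)$ is therefore at most $O(1/\sqrt d)$. These differences add to zero, so each is $o(1)$ in absolute value.

We conclude that $x_i(\hat c)\ge x_i(c^*)-o(1)$ for every $i$, and (4) gives $\langle\hat c,c^*\rangle\ge1-o(1)$. ∎

### B.4 Auxiliary lemma

**Proof of Lemma 2.** Given $v_a$, the matrix $T(v_a,\cdot,\cdot)$ has i.i.d. $N(0,\eta^2\|v_a\|^2/d^2)$ entries. A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Also $\|v_a\|\le1.2\sqrt d$ with probability $1-e^{-\Omega(d)}$. Taking $x=\sqrt d/2$, we obtain $\|T(v_a,\cdot,\cdot)\|\le3\eta$ with probability $1-e^{-\Omega(d)}$.

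If $L=o(\sqrt d)$, a union bound makes both estimates hold for all words. The three boundedness conditions then hold with $K=2(1+3\eta)^2$ and $\epsilon=L/\sqrt d$.

Finally, w.h.p. $v_a/\sqrt d$ and $v_b/\sqrt d$ have Gram matrix $I_2+o(1)$. Given these two vectors, the pairs $(t_i,t_i')/\eta$ for $i=1,\dots,d$ are i.i.d. centered Gaussians with covariance
$$\frac{\|v_a\|^2}{d^2}\begin{pmatrix}\|v_b\|^2&\langle v_a,v_b\rangle\\\langle v_a,v_b\rangle&\|v_a\|^2\end{pmatrix}=I_2+o(1).$$
Each remaining entry of the $4\times4$ Gram matrix thus has conditional variance $O(1/d)$, and conditional mean within $o(1)$ of the corresponding entry of $I_4$. Chebyshev's inequality completes the proof. ∎
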